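\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\HS}{\mathcal{L}_2^0}
\newcommand{\oX}{\overline{X}}
\newcommand{\e}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator*{\essinf}{ess\,inf}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title{\bf Exact Relationships Between the Maximum Principle and Dynamic Programming for Non-Markovian Stochastic Evolution Equations with Nondegenerate Control of the Noise}
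\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider optimal control of stochastic evolution equations in a Hilbert space, with a bounded control set and random data of class $C^{1,1}$ in the state. We assume neither convexity nor regularity of the value function $V$.
(1) At every point, $V$ is differentiable in the directions in which the control can change the diffusion coefficient. Along an optimal state, the first adjoint process gives this derivative.
(2) If the control acts on the diffusion in a uniformly nondegenerate way, then $V$ is of class $C^1$ in the state, and its gradient has the local modulus of continuity $1/|\log r|$. This modulus is optimal in infinite dimensions. Moreover, the second-order subdifferential along an optimal state is nonempty at almost every time.
(3) Under the same condition, we prove an exact expansion of $V$ along an optimal state at almost every time. It recovers the martingale integrand of the adjoint equation from $V$. When the state lies in the domain of the generator, it also determines the whole super- and subdifferential in time.
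\end{abstract}

\noindent{\bf 2020 Mathematics Subject Classification}. 93E20, 49L20, 60H15.

\medskip

\noindent{\bf Key Words:} maximum principle; dynamic programming; random coefficients; controlled diffusion; regularity of the value function.

\section{Introduction}

Pontryagin's maximum principle (PMP) describes an optimal control through adjoint processes. Bellman's dynamic programming principle (DPP) describes it through the value function. If the value function is smooth, the two descriptions are linked by identities. Otherwise one usually has only inclusions. This leads to the following question.

\smallskip

{\bf Problem (E).} Under which conditions on a system with random coefficients do the relationships between PMP and DPP hold as identities?

\smallskip

For finite dimensional diffusions, the smooth theory goes back to Bismut \cite{Bismut} and the nonsmooth theory to Zhou \cite{Zhou}; see also \cite[Chapter 5]{YZ}. Markovian systems in infinite dimensions were treated by Chen and L\"u \cite{CL}, Stannat and Wessels \cite{SW}, and Hu, Liu and Tang \cite{HLT}. Random coefficients in finite dimensions were considered in \cite{DMZ}.

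The closest work is that of L\"u and Gao \cite{LG}, on stochastic evolution equations with random coefficients. Let $V$ be the value function, $\oX$ an optimal state, $(p,q)$ the first-order adjoint pair and $P$ the second-order adjoint process. Their Theorem 3.3 states that
\begin{equation}\label{old1}
\{-p(t)\}\times[-P(t),\infty)\subset D_x^{2,+}V(t,\oX(t)),\qquad
D_x^{2,-}V(t,\oX(t))\subset\{-p(t)\}\times(-\infty,-P(t)].
\end{equation}
Here $V$ need not be differentiable, and the subdifferential may be empty. Their Theorem 3.4 concerns one element of the superdifferential in time. With $b$ denoting the diffusion coefficient, the identities
\begin{equation}\label{old2}
V_x=-p,\qquad V_{xx}b+\Phi_x=-q
\end{equation}
are obtained in \cite[Theorem 3.2]{LG} by assuming that $dV=-\Gamma dt+\Phi dW$, with $V$ of class $C^3$ and $\Phi$ of class $C^2$ in the state.

The known sources of regularity do not cover this setting. In the Markovian case, noise removes concave kinks of $V$ in the directions of the range of $b$; see \cite{Krylov,FFR}. With random coefficients this is false even for $b=1$ (Example \ref{ex-kink}). The $C^{1,1}$ results of \cite{dFSW,HLT} concern deterministic data with additional structure. The regularity theory of \cite{Peng92,LTY} for stochastic Hamilton--Jacobi--Bellman (HJB) equations is finite dimensional, with an uncontrolled diffusion and a nondegenerate noise independent of the coefficients. For controlled random diffusions in finite dimensions, \cite{Qiu} characterizes $V$ as a continuous viscosity solution.

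We show that, for random coefficients, regularity comes from the \emph{differences} $b(t,x,u)-b(t,x,u')$. We first fix the notation.

\smallskip

Let $H$ and $\widetilde H$ be separable Hilbert spaces, and let $\HS$ be the space of Hilbert--Schmidt operators from $\widetilde H$ to $H$. All Hilbert norms and inner products are written $|\cdot|$ and $\la\cdot,\cdot\ra$. Let $W$ be a cylindrical Brownian motion on $\widetilde H$, with augmented natural filtration $\{\cF_t\}_{t\in[0,T]}$. Put
$$\E_t=\E(\,\cdot\,|\cF_t),\qquad \|\eta\|_t=(\E_t|\eta|^2)^{1/2}.$$
Let $A$ generate a $C_0$-semigroup $S$ on $H$ with $|S(t)|_{\mathcal L(H)}\le e^{ct}$. Let $U$ be a nonempty bounded closed subset of a separable Hilbert space, and let $\cU[t,s]$ be the set of progressively measurable $U$-valued processes on $[t,s]$. For an $\cF_t$-measurable $\xi$ with moments of all orders, consider the system
\begin{equation}\label{sys}
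dX(\tau)=\big(AX(\tau)+a(\tau,X(\tau),u(\tau))\big)d\tau+b(\tau,X(\tau),u(\tau))dW(\tau),\qquad X(t)=\xi,
\end{equation}
in the mild sense. The cost and the value function are
$$
\cJ(t,\xi;u)=\E_t\Big[\int_t^Tf(\tau,X(\tau),u(\tau))d\tau+h(X(T))\Big],\qquad V(t,x)=\essinf_{u\in\cU[t,T]}\cJ(t,x;u).
$$
The maps $a,b,f$ take values in $H,\HS,\R$ and are progressively measurable, and $h$ is $\cF_T$-measurable. The following assumptions are in force throughout. They hold outside one null set, with deterministic constants.

\smallskip

{\bf (S1)} {\it The maps $a$ and $b$ are continuous in $t$ and uniformly Lipschitz in $(x,u)$, and $|a|+|b|\le\cC(1+|x|)$.}

\smallskip

{\bf (S2)} {\it The map $f$ is continuous in $t$, $|f|+|h|\le\cC(1+|x|^2)$, and}
$$|f(t,x,u)-f(t,x',u')|+|h(x)-h(x')|\le\cC(1+|x|+|x'|)(|x-x'|+|u-u'|).$$

{\bf (S3)} {\it The maps $a,b,f,h$ are Fr\'echet differentiable in $x$, and their derivatives are uniformly Lipschitz in $x$.}

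\smallskip

These follow from the assumptions of \cite{LG}, where second derivatives are required. The next condition is used only where it is named.

\smallskip

{\bf (S4)} {\it There is $\rho>0$ such that, for all $t\in[0,T]$ and $x,y\in H$,}
$$\sup_{u,u'\in U}\big|\big(b(t,x,u)-b(t,x,u')\big)^*y\big|\ge\rho|y|.$$

For example, {\bf (S4)} holds if $W$ is one dimensional, $b=b_0(t,x)+u$, and $U$ is the unit sphere of $H$. Unless stated otherwise, $\cC$ depends only on $T$, $c$, the diameter of $U$ and the constants in the assumptions.

\smallskip

{\bf Problem (OP).} Given $X_0\in H$, minimize $\cJ(0,X_0;u)$ over $u\in\cU[0,T]$.

\smallskip

Our results are the following.
\begin{itemize}
\item Without {\bf (S4)}, $V(t,\cdot)$ is differentiable at every $x$ along the closed span of the ranges of $b(t,x,u)-b(t,x,u')$. The first identity in \eqref{old2} holds in these directions, for all $t$ outside one null set of $\omega$ (Theorem \ref{thm1}).
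\item Under {\bf (S4)}, $V(t,\cdot)\in C^1(H)$ and $V_x$ has the local modulus $1/|\log r|$. The subdifferential in \eqref{old1} is nonempty for a.e.\ $(t,\omega)$ (Theorem \ref{thm2}). The modulus is optimal when $\dim H=\infty$ (Example \ref{ex-sharp}).
\item Under {\bf (S4)}, an exact expansion holds at almost every time (Theorem \ref{thm3}). It gives forms of the second identity in \eqref{old2} and of the HJB equation along $\oX$ that need neither $V_{xx}$ nor $\Phi$. It also determines both time differentials when $\oX(t)\in D(A)$ (Corollary \ref{cor}). All this holds although $V$ may fail to be twice differentiable at $\oX(t)$ for every $t<T$ (Example \ref{ex-C2}).
\end{itemize}

The proofs rest on an inequality that compares two nearly optimal trajectories. It uses the known fact from relaxed control theory that fast switching between controls produces additional noise \cite{ENJ,EM}. It also uses the classical observation that noise acting for a time $\delta$ gains an amount of order $\sqrt\delta$ at a concave kink. With random coefficients, however, the switching costs about $\int_t^{t+\delta}|q|d\tau$, which can have the same order. We remove this obstacle by averaging over the scales $\delta$.

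Section \ref{sec2} recalls the DPP and proves the switching inequality. Section \ref{sec3} contains the relationships between PMP and DPP. Section \ref{sec4} gives examples, and the Appendix proves a limit lemma.

\section{Dynamic programming and a switching inequality for Problem (OP)}\label{sec2}

\subsection{Preliminaries}

Let $X,X'$ solve \eqref{sys} with data $(\xi,u)$ and $(\xi',u')$. Since $U$ is bounded, the usual estimates (see \cite[Chapter 3]{LZ} and \cite[Lemma 2.2]{LG}) give, for $k\ge2$,
\begin{equation}\label{mom}
\E_t\sup_{[t,T]}|X|^k\le\cC_k(1+|\xi|)^k,\qquad
\E_t\sup_{[t,s]}|X'-X|^k\le\cC_k\big(|\xi'-\xi|+\sqrt{s-t}\big)^k .
\end{equation}
The term $\sqrt{s-t}$ may be dropped if $u'=u$. We call $u$ \emph{$\e$-optimal at} $(t,\xi)$ if $\cJ(t,\xi;u)\le V(t,\xi)+\e$ a.s.

\begin{lemma}[{\cite[Section 2]{LG}}]\label{lem-dpp}
We have $|V(t,x)|\le\cC(1+|x|^2)$ and $|V(t,x)-V(t,y)|\le\cC(1+|x|+|y|)|x-y|$. For every $\e>0$ there is an $\e$-optimal control at $(t,\xi)$. For $t\le s\le T$,
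\begin{equation}\label{dpp}
V(t,\xi)=\essinf_{u\in\cU[t,s]}\E_t\Big[\int_t^sf(\tau,X,u)d\tau+V(s,X(s))\Big].
\end{equation}
\end{lemma}

It follows that, if $u$ is $\e$-optimal at $(t,\xi)$,
\begin{equation}\label{gap}
\cJ(s,X(s);u)-V(s,X(s))\ge0,\qquad \E_t\big[\cJ(s,X(s);u)-V(s,X(s))\big]\le\e .
\end{equation}
In particular, if $(\oX,\bar u)$ is an optimal pair of Problem (OP), then $\bar u$ is $0$-optimal at every $(s,\oX(s))$.

\begin{lemma}\label{lem-cont}
The field $V$ has a version that is continuous on $[0,T]\times H$.
\end{lemma}

\begin{proof}
Fix $x$. By Lemma \ref{lem-dpp} and \eqref{mom}, there is a deterministic nondecreasing $\varpi$ with $\varpi(0+)=0$ and $|V(t,x)-\E_tV(s,x)|\le\varpi(s-t)$. Let $t_i=iT/n$. Put $M_n(t)=\E_tV(t_{i+1},x)$ on $[t_i,t_{i+1})$ and $M_n(T)=h(x)$. Martingales of our filtration are continuous, so $M_n$ is c\`adl\`ag with jumps at most $\varpi(T/n)$. For each $t$ we have $|M_n(t)-V(t,x)|\le\varpi(T/n)$ a.s. By right continuity, $\{M_n\}$ is a.s.\ uniformly Cauchy, and its limit is a continuous version of $V(\cdot,x)$. Do this on a countable dense set of $x$, and extend by the local Lipschitz bound.
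\end{proof}

We always use this version. Thus an inequality between continuous fields that holds a.s.\ at each point holds a.s.\ at all points.

\subsection{The adjoint equation}

We recall three facts about the mild solution of $dy=-(A^*y+F)d\tau+z\,dW$ on $[t,s]$, with square integrable data; see \cite{HP} and \cite[Chapter 4]{LZ}. The first two are
\begin{equation}\label{lin}
\begin{gathered}
y(t)=\E_t\Big[S(s-t)^*y(s)+\int_t^sS(\tau-t)^*F\,d\tau\Big],\\
\E_t\int_t^s|z|^2d\tau\le\cC\,\E_t\Big[|y(s)|^2+(s-t)\int_t^s|F|^2d\tau\Big].
\end{gathered}
\end{equation}
The third is that, if $dY=(AY+\alpha)d\tau+\beta\,dW$ with square integrable data, then
\begin{equation}\label{dual}
\E_t\la y(s),Y(s)\ra=\la y(t),Y(t)\ra+\E_t\int_t^s\big(\la y,\alpha\ra+\la z,\beta\ra-\la F,Y\ra\big)d\tau .
\end{equation}

Let $\sH(t,x,u,p,q)=\la p,a(t,x,u)\ra+\la q,b(t,x,u)\ra-f(t,x,u)$. To any pair $(X,u)$, optimal or not, we attach the solution $(p,q)$ of
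$$
dp=-\big(A^*p+\sH_x(\tau,X,u,p,q)\big)d\tau+q\,dW,\qquad p(T)=-h_x(X(T)).
$$
By the same references, $p$ is continuous and
\begin{equation}\label{pq}
|p(s)|^2+\E_s\int_s^T\big(|q|^2+|\sH_x|^2\big)d\tau\le\cC(1+|X(s)|)^2 .
\end{equation}
The conditional forms of these facts follow from the unconditional ones by multiplying the linear equations by indicators. If $(\oX,\bar u)$ is optimal, we call $(\oX,\bar u,p,q)$ an \emph{optimal $4$-tuple}.

\begin{lemma}\label{lem-comp}
Let $(p,q)$ be attached to $(X,u)$. Let $(X',u')$ be another pair, and put $Y=X'-X$. Then
\begin{equation}\label{comp}
\begin{aligned}
&\Big|\E_t\Big[\int_t^s\big(f(\tau,X',u')-f(\tau,X,u)\big)d\tau-\la p(s),Y(s)\ra\Big]+\la p(t),Y(t)\ra\Big|\\
&\qquad\le\cC\,\E_t\int_t^s(1+|X|+|q|)\big({\bf 1}_{\{u'\ne u\}}+|Y|^2\big)d\tau .
\end{aligned}
\end{equation}
For every $\cF_s$-measurable $z$ with moments of all orders,
\begin{equation}\label{taylor}
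V(s,X(s)+z)\le\cJ(s,X(s);u)-\la p(s),z\ra+\cC(1+|X(s)|)|z|^2 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dual}, the expression inside the absolute value equals
$$-\E_t\int_t^s\big(\sH(\tau,X',u',p,q)-\sH(\tau,X,u,p,q)-\la\sH_x(\tau,X,u,p,q),Y\ra\big)d\tau .$$
Insert $\sH(\tau,X',u,p,q)$ and use {\bf (S1)}--{\bf (S3)} and \eqref{pq}. This gives \eqref{comp}. Now apply \eqref{comp} on $[s,T]$ with $u'=u$ and $Y(s)=z$. We have $|h(X'(T))-h(X(T))+\la p(T),Y(T)\ra|\le\cC|Y(T)|^2$. Hence \eqref{mom}, \eqref{pq} and the Cauchy--Schwarz inequality bound $\cJ(s,X(s)+z;u)$ by the right side of \eqref{taylor}.
\end{proof}

Apply \eqref{taylor} to $\e$-optimal controls, and then to an optimal $4$-tuple. We find that a.s., for all $t,x,z$,
\begin{gather}
V(t,x+z)+V(t,x-z)-2V(t,x)\le\cC(1+|x|)|z|^2,\label{semi}\\
V(t,\oX(t)+z)-V(t,\oX(t))+\la p(t),z\ra\le\cC(1+|\oX(t)|)|z|^2.\label{super}
\end{gather}

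\subsection{A switching inequality}

Consider two initial states $\xi_1,\xi_2$ at time $t$, with controls $u_i$, states $X_i$ and adjoint pairs $(p_i,q_i)$. Whenever two such trajectories are given, we write
$$w=1+|\xi_1|+|\xi_2|,\qquad Y=X_2-X_1,\qquad \pi=p_2-p_1 .$$
For $s=t+\delta\le T$, \eqref{lin} and \eqref{pq} give
\begin{equation}\label{pi1}
|\pi(t)-S(\delta)^*\E_t\pi(s)|\le\cC w\sqrt\delta,\qquad
\E_t\int_t^s|q_2-q_1|^2d\tau\le\cC\big(\|\pi(s)\|_t^2+w^2\delta\big).
\end{equation}
Taking $s=T$ and using $|\pi(T)|\le\cC|Y(T)|$, we get
\begin{equation}\label{pi2}
|\pi(t)|\le\cC w\big(|\xi_1-\xi_2|+\sqrt{T-t}\big).
\end{equation}
For $v\in\cU[t,s]$ and $\lambda\in(0,\frac12]$, put
\begin{gather*}
b_v(\tau)=b(\tau,X_1(\tau),v(\tau))-b(\tau,X_1(\tau),u_1(\tau)),\qquad
\sigma_v=\Big(\int_t^s|b_v(\tau)^*S(s-\tau)^*\pi(s)|^2d\tau\Big)^{1/2},\\
Z(\tau)=Y(\tau)-\lambda\int_t^\tau S(\tau-\tau')b_v(\tau')dW(\tau').
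\end{gather*}
Note that $|b_v|\le\cC$.

\begin{proposition}\label{prop-sw}
Let $0<\delta\le1$, $s=t+\delta\le T$ and $|\xi_1-\xi_2|\le\sqrt\delta$. Let $u_i$ be $\delta$-optimal at $(t,\xi_i)$, $i=1,2$. Let $L\ge1$. Below, $\cC_L$ may depend on $L$, while $\cC$ does not. Neither depends on $\lambda$ or $v$.

{\rm (i)} We have $\E_t|Z(\tau)|^k\le\cC_k\delta^{k/2}$ on $[t,s]$, and
\begin{equation}\label{sw1}
L\sqrt{\lambda/2}\;\E_t\sigma_v\le\E_t\la\pi(s),Z(s)\ra+\cC_L\Big(w\delta+\lambda\E_t\int_t^s|q_1|d\tau\Big).
\end{equation}

{\rm (ii)} If $|\xi_1-\xi_2|\le\delta$, then
\begin{equation}\label{sw2}
|\E_t\la\pi(s),Z(s)\ra|\le\cC\Big(w\delta+\E_t\int_t^s|q_2-q_1|d\tau\Big).
\end{equation}

{\rm (iii)} Under {\bf (S4)}, there is $v$ such that
\begin{equation}\label{sw3}
L\sqrt{\lambda\delta}\,|\pi(t)|\le\cC|\E_t\la\pi(s),Z(s)\ra|+\cC_L\Big(w\delta+\lambda\E_t\int_t^s|q_1|d\tau\Big).
\end{equation}
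\end{proposition}

\begin{proof}
The moment bound follows from \eqref{mom} and $|b_v|\le\cC$. The rest takes four steps.

{\bf Step 1.} We estimate the cost of switching. Let $I\subset[t,s]$ be a deterministic Borel set. Let $X^I$ start from $\xi_1$ and use the control $v$ on $I$ and $u_1$ off $I$. Put $\zeta=X^I(s)-X_1(s)$. By \eqref{mom} and {\bf (S1)},
\begin{equation}\label{zeta}
\E_t\sup_{[t,s]}|X^I-X_1|^k\le\cC_k\delta^{k/2},\qquad
\Big\|\zeta-\int_IS(s-\tau)b_v\,dW\Big\|_t\le\cC\delta .
\end{equation}
Write $\cJ_i=\cJ(s,X_i(s);u_i)$ and $R=V(s,X_1(s)+\zeta)-\cJ_1+\la p_1(s),\zeta\ra$. Let $f_1,f^I$ be the running costs along $X_1,X^I$. By \eqref{dpp},
$$\E_t\Big[\int_t^sf_1d\tau+\cJ_1\Big]\le V(t,\xi_1)+\delta\le\E_t\Big[\int_t^sf^Id\tau+V(s,X^I(s))\Big]+\delta .$$
Combining this with \eqref{comp}, \eqref{pq} and \eqref{zeta}, we get
\begin{equation}\label{Rlow}
\E_tR\ge-\cC\Big(w\delta+\E_t\int_I|q_1|d\tau\Big).
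\end{equation}

{\bf Step 2.} We estimate the gain from choosing between $u_1$ and $u_2$ at time $s$. Put
$$\eta=\cC(1+|X_1(s)|+|X_2(s)|)(|\zeta|^2+|Y(s)|^2)+\cJ_2-V(s,X_2(s)).$$
By \eqref{gap}, $\eta\ge0$ and $\E_t\eta\le\cC w\delta$. Three applications of \eqref{taylor} give
$$R\le\eta,\qquad V(s,X_1(s)+\zeta)\le\cJ_2-\la p_2(s),\zeta-Y(s)\ra+\eta,\qquad \cJ_2\le\cJ_1-\la p_1(s),Y(s)\ra+\eta .$$
Hence $R\le-\la\pi(s),\zeta-Y(s)\ra^++2\eta$. Since $\|\pi(s)\|_t\le\cC w$, \eqref{zeta} and \eqref{Rlow} yield
\begin{equation}\label{gain}
\E_t\Big\la\pi(s),\int_t^s({\bf 1}_I-\lambda)S(s-\tau)b_v\,dW-Z(s)\Big\ra^+\le\cC\Big(w\delta+\E_t\int_I|q_1|d\tau\Big).
\end{equation}

{\bf Step 3.} Cut $[t,s]$ into $n$ equal intervals, and let $I_n$ consist of the first fraction $\lambda$ of each. Then $g_n={\bf 1}_{I_n}-\lambda\to0$ and $g_n^2\to\lambda(1-\lambda)$ weakly in $L^2(t,s)$. Take $I=I_n$ in \eqref{gain}, integrate over an arbitrary event of $\cF_t$, and apply Lemma \ref{lem-mix}. This gives
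$$\psi_L\,\E_t\big[L\sqrt{\lambda(1-\lambda)}\,\sigma_v-\la\pi(s),Z(s)\ra\big]\le\cC\Big(w\delta+\lambda\E_t\int_t^s|q_1|d\tau\Big),$$
where $\psi_L>0$ depends only on $L$. This proves \eqref{sw1}.

{\bf Step 4.} We have $dZ=(AZ+\alpha)d\tau+\beta\,dW$ with $|\alpha|+|\beta|\le\cC(1+|Y|)$. Apply \eqref{dual} to $\pi$ and $Z$, so that $F$ is the difference of the two processes $\sH_x$. If $|\xi_1-\xi_2|\le\delta$, then by \eqref{mom} and \eqref{pq},
$$|\la\pi(t),Z(t)\ra|+\E_t\int_t^s\big(|\pi||\alpha|+|q_2-q_1||Y|+|F||Z|\big)d\tau\le\cC w\delta .$$
This proves (ii).

For (iii), put $y(\tau)=S(s-\tau)^*\E_\tau\pi(s)$ and fix a dense sequence in $U$. Let $v(\tau)$ be its first term for which $|b_v(\tau)^*y(\tau)|\ge\frac\rho3|y(\tau)|$. Such a term exists by {\bf (S4)} and the triangle inequality, and $v\in\cU[t,s]$. The Cauchy--Schwarz and Jensen inequalities give
$$\sqrt\delta\,\E_t\sigma_v\ge\E_t\int_t^s|b_v^*y|\,d\tau\ge\frac\rho3\int_t^s|S(s-\tau)^*\E_t\pi(s)|\,d\tau\ge\frac{\delta}{\cC}\,|S(\delta)^*\E_t\pi(s)|.$$
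Now \eqref{sw3} follows from \eqref{pi1} and \eqref{sw1}.
\end{proof}

We shall average these estimates in $\delta$ by means of Hardy's inequality, in the form
\begin{equation}\label{hardy}
\int_0^{\delta_0}\Big(\frac1{\sqrt\delta}\,\E_t\int_t^{t+\delta}|g|\,d\tau\Big)^2\frac{d\delta}\delta\le4\,\E_t\int_t^{t+\delta_0}|g|^2d\tau .
\end{equation}

\section{Relationships between PMP and DPP for Problem (OP)}\label{sec3}

\subsection{Differentials in the spatial variable: general case}

Define the random subspace
$$\cN(t,x)=\overline{\rm span}\big\{\big(b(t,x,u)-b(t,x,u')\big)e:\ u,u'\in U,\ e\in\widetilde H\big\}.$$

\begin{theorem}\label{thm1}
Let {\bf (S1)}--{\bf (S3)} hold. Almost surely, for all $(t,x)\in[0,T]\times H$, the two-sided derivative
$$\partial_zV(t,x)=\lim_{\theta\to0}\frac{V(t,x+\theta z)-V(t,x)}\theta$$
exists for every $z\in\cN(t,x)$, and it is a bounded linear functional of $z\in\cN(t,x)$. If $(\oX,\bar u,p,q)$ is an optimal $4$-tuple, then almost surely
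\begin{equation}\label{dirid}
\partial_zV(t,\oX(t))=-\la p(t),z\ra\qquad\text{for all }t\in[0,T]\text{ and }z\in\cN(t,\oX(t)).
\end{equation}
\end{theorem}

\begin{proof}
{\bf Step 1.} By \eqref{semi}, $V(t,\cdot)$ is concave on each ball after subtracting a multiple of $|x|^2$. So the one-sided derivative $V'(t,x;z)$ exists. It is continuous, positively homogeneous and superadditive in $z$. Consequently
$$j(t,x;z)=-V'(t,x;z)-V'(t,x;-z)$$
is a continuous seminorm. Its kernel is a closed subspace on which $V'(t,x;\cdot)$ is linear. At $x=\oX(t)$, this linear functional equals $-\la p(t),\cdot\ra$ by \eqref{super}.

Fix $u,u'\in U$. Fix $e\in\widetilde H$ with $|e|\le1$, so small that $z(t,x)=(b(t,x,u)-b(t,x,u'))e$ satisfies $|z|\le\frac12$. The case $t=T$ is trivial. By separability, it suffices to show that a.s.\ $j(t,x;z(t,x))=0$ for all $t<T$ and all $x$. Put
$$m_x(\delta)=\sup_{0\le t\le\tau\le(t+\delta)\wedge T}\big(|z(\tau,x)-S(\tau-t)z(t,x)|+|S(\tau-t)x-x|\big).$$
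This bounded random variable decreases to $0$ as $\delta\downarrow0$, and it is uniformly Lipschitz in $x$. Thus $\|m_x(\delta)\|_t$ has a version that is continuous in $t$ and uniformly Lipschitz in $x$. Apply Doob's inequality on a countable dense set of $x$. We see that a.s., for all $x$,
\begin{equation}\label{mx}
\sup_t\|m_x(\delta)\|_t\to0\qquad\text{as }\delta\downarrow0\text{ through the rationals}.
\end{equation}

{\bf Step 2.} Fix $(t,x)$ and $0<\theta<\delta_0\le\min\{1,T-t\}$. Write $z=z(t,x)$, $\xi_1=x-\theta z$ and $\xi_2=x+\theta z$. Choose $\theta^2$-optimal controls $u_1,u_2$. By \eqref{taylor},
\begin{equation}\label{kink}
2V(t,x)-V(t,\xi_1)-V(t,\xi_2)\le\theta\la\pi(t),z\ra+\cC w\theta^2 .
\end{equation}
Let $\delta\in[\theta,\delta_0]$ and $s=t+\delta$. For the constant controls $u$ and $u'$,
$$\sqrt\delta\,(\sigma_u+\sigma_{u'})\ge\int_t^s\big\la\pi(s),S(s-\tau)z(\tau,X_1(\tau))\big\ra d\tau .$$
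Moreover, $\|S(s-\tau)z(\tau,X_1(\tau))-S(\delta)z\|_t\le\cC(\|m_x(\delta_0)\|_t+w\sqrt\delta)$. Take $\E_t$ and use \eqref{pi1}. Then use \eqref{sw1} and \eqref{sw2} with $L=1$ and $\lambda=\frac12$. We obtain
$$\la\pi(t),z\ra\le\cC w^2\big(\sqrt{\delta_0}+\|m_x(\delta_0)\|_t\big)+\frac{\cC}{\sqrt\delta}\,\E_t\int_t^{t+\delta}(|q_1|+|q_2|)d\tau .$$

{\bf Step 3.} The controls $u_i$ do not depend on $\delta$. Average the last inequality over $[\theta,\delta_0]$ with respect to $d\delta/\delta$. By \eqref{hardy}, \eqref{pq} and \eqref{kink},
$$\frac{2V(t,x)-V(t,x-\theta z)-V(t,x+\theta z)}\theta\le\cC(1+|x|)^2\Big(\sqrt{\delta_0}+\|m_x(\delta_0)\|_t+\frac1{\sqrt{\log(\delta_0/\theta)}}\Big).$$
Both sides are continuous in $(t,x)$. So a.s.\ this holds for all rational $\theta<\delta_0\le1$, all $t\le T-\delta_0$ and all $x$. Let $\theta\downarrow0$, then $\delta_0\downarrow0$, and use \eqref{mx}.
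\end{proof}

\subsection{Differentials in the spatial variable: nondegenerate case}

Recall that $(g,Q)\in D_x^{2,-}V(t,x)$ means that $g\in H$, $Q$ is bounded and self-adjoint, and
$$V(t,x+z)\ge V(t,x)+\la g,z\ra+\tfrac12\la Qz,z\ra+o(|z|^2).$$
The reverse inequality defines $D_x^{2,+}V(t,x)$. For an optimal $4$-tuple, put
$$q^*(t)=\sup_{\delta>0}\frac1\delta\int_t^{(t+\delta)\wedge T}|q|\,d\tau,\qquad\Lambda(t)=1+|\oX(t)|+\|q^*(t)\|_t .$$
By the Hardy--Littlewood maximal inequality, $\E\int_0^T\Lambda^2dt\le\cC(1+|X_0|)^2$.

\begin{theorem}\label{thm2}
Let {\bf (S1)}--{\bf (S4)} hold.

{\rm (i)} Almost surely, $V(t,\cdot)$ is Fr\'echet differentiable on $H$ for all $t\in[0,T]$, and
\begin{equation}\label{logmod}
|V_x(t,x)-V_x(t,y)|\le\frac{\cC(1+|x|)}{\big|\log|x-y|\big|},\qquad 0<|x-y|\le\tfrac12 .
\end{equation}

{\rm (ii)} Let $(\oX,\bar u,p,q)$ be an optimal $4$-tuple. Almost surely, $V_x(t,\oX(t))=-p(t)$ for all $t\in[0,T]$. For every $t$, almost surely,
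\begin{equation}\label{lip}
|V_x(t,\oX(t)+z)+p(t)|\le\cC\Lambda(t)|z|\qquad\text{for all }z\in H .
\end{equation}
In particular, $\big(-p(t),-\cC\Lambda(t)I\big)\in D_x^{2,-}V(t,\oX(t))$ for a.e.\ $(t,\omega)$.
\end{theorem}

\begin{proof}
Steps 1--4 prove (i), and Steps 5--6 prove (ii).

{\bf Step 1.} Let $0<r\le\frac12$ and $|\xi_1-\xi_2|\le r$, and let $u_i$ be $r$-optimal at $(t,\xi_i)$. Suppose that $t+\sqrt r\le T$. For $\delta\in[r,\sqrt r]$, \eqref{sw2} and \eqref{sw3} with $L=1$ give
$$|\pi(t)|\le\cC\Big(\frac{w\sqrt\delta}{\sqrt\lambda}+\frac1{\sqrt{\lambda\delta}}\E_t\int_t^{t+\delta}|q_2-q_1|d\tau+\sqrt{\frac\lambda\delta}\,\E_t\int_t^{t+\delta}|q_1|d\tau\Big).$$
Square this and average with respect to $d\delta/\delta$. By \eqref{hardy} and \eqref{pq},
\begin{equation}\label{avg}
|\pi(t)|^2\le\frac{\cC w^2\sqrt r}\lambda+\frac{\cC}{|\log r|}\Big(\frac1\lambda\E_t\int_t^{t+\sqrt r}|q_2-q_1|^2d\tau+\lambda w^2\Big).
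\end{equation}
If $t+\sqrt r>T$, then \eqref{pi2} gives $|\pi(t)|^2\le\cC w^2\sqrt r$. Taking $\lambda=\frac12$, we have in both cases
\begin{equation}\label{half}
|\pi(t)|\le\cC w|\log r|^{-1/2}.
\end{equation}

{\bf Step 2.} Let $p^n$ be attached to a $2^{-n}$-optimal control at $(t,x)$. By \eqref{half} with $\xi_1=\xi_2$, the sequence $-p^n(t)$ has a limit $G(t,x)$, and $|G(t,x)|\le\cC(1+|x|)$. Let $0<|x-y|=r\le\frac12$. From \eqref{taylor} and \eqref{half},
\begin{gather*}
V(t,y)\le V(t,x)+\la G(t,x),y-x\ra+\cC(1+|x|)r^2,\\
|G(t,x)-G(t,y)|\le\cC(1+|x|)|\log r|^{-1/2}.
\end{gather*}
Exchanging $x$ and $y$ in the first inequality and using the second, we deduce
\begin{equation}\label{C1}
|V(t,y)-V(t,x)-\la G(t,x),y-x\ra|\le\cC(1+|x|)\,r|\log r|^{-1/2}.
\end{equation}
Almost surely, these bounds hold for all $t,x,y$ in countable dense sets. Approximate an arbitrary $(t,x)$ by such points, and take a weak limit point of the corresponding vectors $G$. Since $V$ is continuous, the bounds pass to the limit. Hence a.s.\ $V(t,\cdot)\in C^1(H)$ for all $t$, and $V_x=G$.

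{\bf Step 3.} Let $u^\e$ be $\e$-optimal at a fixed $(t,\xi)$, with state $X^\e$ and adjoint process $p^\e$. We claim that, for each $s\ge t$,
\begin{equation}\label{approx}
p^\e(s)+V_x(s,X^\e(s))\to0\quad\text{in }L^2(\Omega;H)\text{ as }\e\to0 .
\end{equation}
Compare \eqref{taylor} with \eqref{C1}, using an increment of length $r$ in the direction of this vector. With \eqref{gap}, this gives
$$\E|p^\e(s)+V_x(s,X^\e(s))|\le\e/r+\cC(1+\E|\xi|)|\log r|^{-1/2}.$$
So the vector tends to $0$ in $L^1$. It is bounded in $L^4$, and \eqref{approx} follows.

{\bf Step 4.} Let $\mu(r)$ be the least constant such that a.s.
$$|V_x(t,x)-V_x(t,y)|\le\mu(r)(1+|x|+|y|)\qquad\text{for all }t\text{ and all }|x-y|\le r .$$
Then $\mu\le\cC$. Let $r\le\frac12$ and $d=\mu(r^{1/8})+r^{1/16}$. Take deterministic $\xi_1,\xi_2$ with $|\xi_1-\xi_2|\le r$, and $\e$-optimal controls $u_1,u_2$ with $\e\le r$.

Suppose that $s=t+\sqrt r\le T$. By \eqref{mom}, $\mathbb P(|Y(s)|>r^{1/8}\,|\,\cF_t)\le\cC r^{1/4}$. Splitting according to this event, we find
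$$\|V_x(s,X_2(s))-V_x(s,X_1(s))\|_t\le\cC wd .$$
By \eqref{approx} and \eqref{pi1}, $\E_t\int_t^s|q_2-q_1|^2d\tau\le\cC w^2d^2+o(1)$ a.s.\ along a sequence $\e\to0$. Use \eqref{avg} with $\lambda=d/\cC\le\frac12$, and let $\e\to0$. We get
$$|V_x(t,\xi_1)-V_x(t,\xi_2)|^2\le\cC w^2d/|\log r| .$$
If $t+\sqrt r>T$, the same bound follows from \eqref{pi2} and \eqref{approx}. It extends to all points as in Step 2. Thus $\mu(r)^2\le\cC d/|\log r|$.

Put $\varphi(r)=\mu(r)|\log r|$. We have shown that
$$\varphi(r)^2\le\cC\big(\varphi(r^{1/8})+1\big)\quad\text{for }r\le\tfrac12,$$
and clearly $\varphi\le\cC$ on $[\frac12,1)$. For every $r_0>0$, the finite number $M=\sup_{[r_0,1)}\varphi$ therefore satisfies $M^2\le\cC(M+1)$. So $\varphi\le\cC$, which is \eqref{logmod}.

{\bf Step 5.} The identity $V_x(t,\oX(t))=-p(t)$ follows from (i) and \eqref{super}. For $r\in\{2^n:n\in\mathbb Z\}$, put
$$\kappa(s,r)=\frac1r\sup_{|z|\le r}|V_x(s,\oX(s)+z)+p(s)|,\qquad K(s,r)=\sum_{j\ge0}2^{-j}\kappa(s,2^jr).$$
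Considering the least $j\ge0$ with $|y|\le2^j$, we see that
\begin{equation}\label{Kb}
|V_x(s,\oX(s)+ry)+p(s)|\le4rK(s,r)(1+|y|)^2,\qquad y\in H .
\end{equation}
We compare two trajectories starting at time $s$. Take $\xi_1=\oX(s)$ and $u_1=\bar u$. Take $\xi_2=\oX(s)+z$ with a deterministic $|z|\le r$, and let $u_2$ be $\e$-optimal.

Suppose that $r\le1$ and $s'=s+r^2\le T$. By \eqref{approx}, \eqref{Kb} and the moment bounds for $Y$ and $Z$,
$$|\E_s\la\pi(s'),Z(s')\ra|\le\cC r^2\|K(s',2r)\|_s+o(1)$$
a.s.\ along a sequence $\e\to0$. Apply \eqref{sw3} with $\delta=r^2$, $\lambda=\frac12$ and a large fixed $L$. Let $\e\to0$, and take the supremum over a countable dense set of $z$. This yields
\begin{equation}\label{rec}
\kappa(s,r)\le\frac14\|K(s+r^2,2r)\|_s+\cC\Big(1+|\oX(s)|+\frac1{r^2}\E_s\int_s^{s+r^2}|q|d\tau\Big).
\end{equation}
If $s+r^2>T$, then \eqref{pi2} and \eqref{approx} give $\kappa(s,r)\le\cC(1+|\oX(s)|)$. If $r\ge1$, the same bound follows from Lemma \ref{lem-dpp}.

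{\bf Step 6.} We iterate over scales, in the manner of Campanato. Fix $t$. We claim that, for a large constant $\cC_*$ and all dyadic $r$,
\begin{equation}\label{ind}
\|\kappa(s,r)\|_t\le\cC_*\Lambda(t)\qquad\text{for }t\le s\le(t+r^2)\wedge T .
\end{equation}
This is clear if $r\ge1$ or $s+r^2>T$. Assume it for $2r,4r,\dots$, and let $s\le t+r^2$. Then $s+r^2\le t+(2r)^2$, so $\|K(s+r^2,2r)\|_t\le2\cC_*\Lambda(t)$. Also $r^{-2}\int_s^{s+r^2}|q|d\tau\le2q^*(t)$. By \eqref{rec},
$$\|\kappa(s,r)\|_t\le\big(\tfrac12\cC_*+\cC\big)\Lambda(t),$$
which closes the induction when $\cC_*\ge2\cC$. The case $s=t$ of \eqref{ind} gives \eqref{lip}. Integrating \eqref{lip} along segments gives the last assertion.
\end{proof}

\subsection{Differentials in the time variable}

In this subsection {\bf (S4)} holds and $(\oX,\bar u,p,q)$ is an optimal $4$-tuple. We write $\bar a,\bar b,\bar f,\overline{\sH}$ for the values of $a,b,f,\sH$ along it. For $B\in\HS$, let $\gamma_B$ be the centered Gaussian measure on $H$ with covariance $BB^*$.

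\begin{theorem}\label{thm3}
Let {\bf (S1)}--{\bf (S4)} hold. There is a set $\mathcal T\subset[0,T)$ of full measure with the following property. Let $t\in\mathcal T$. Let $\alpha,\beta$ be progressively measurable on $[t,T]$ with values in $H,\HS$, right continuous at $t$, and such that $\E_t\sup_{[t,T]}(|\alpha|+|\beta|)^8<\infty$ a.s. Let $X$ be the mild solution of
$$dX=(AX+\alpha)d\tau+\beta\,dW,\qquad X(t)=\oX(t).$$
Then almost surely, as $\delta\downarrow0$,
\begin{equation}\label{exp}
\begin{aligned}
\E_tV(t+\delta,X(t+\delta))={}&\int_HV\big(t,\oX(t)+\sqrt\delta\,y\big)\,\gamma_{\beta(t)-\bar b(t)}(dy)\\
&+\delta\big(\overline{\sH}(t)-\la p(t),\alpha(t)\ra-\la q(t),\beta(t)\ra\big)+o(\delta).
\end{aligned}
\end{equation}
\end{theorem}

The left side is taken in its version that is continuous in $\delta$. This version exists because $V(\cdot,X(\cdot))$ is continuous and its supremum is conditionally integrable.

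For $r=2^{-n}\le1$, define the rescaled remainder
$$R_r(s,y)=r^{-2}\big[V(s,\oX(s)+ry)-V(s,\oX(s))+r\la p(s),y\ra\big].$$
By \eqref{Kb} and \eqref{ind},
\begin{equation}\label{equi}
\begin{gathered}
|R_r(s,y)-R_r(s,y')|\le4K(s,r)(1+|y|+|y'|)^2|y-y'|,\\
\|K(s,r)\|_t\le\cC\Lambda(t)\qquad\text{for }t\le s\le(t+r^2)\wedge T .
\end{gathered}
\end{equation}
We do not need $R_r$ to converge as $r\to0$. It is enough that it varies little over times of order $r^2$.

\begin{lemma}\label{lem-freeze}
Let $y\in D(A)$. For each $r=2^{-n}$ with $r\le1$ and $r^2<T$, there is a measurable process $\mathcal E_r\ge0$ such that
$$\E_t|R_r(t+\delta,y)-R_r(t,y)|\le\mathcal E_r(t)\quad(t\le T-r^2,\ 0\le\delta\le r^2),\qquad \E\int_0^{T-r^2}\mathcal E_r\,dt\le\cC r^{1/8}.$$
Here and in the proof, constants may also depend on $y$ and $X_0$.
\end{lemma}

\begin{proof}
{\bf Step 1.} Let $t_i=ir<T$ and $T_i=[t_i,t_i+2r]\cap[0,T]$. Let $X^i$ start from $\oX(t_i)+ry$ at time $t_i$ and use the control $\bar u$. Put $Y^i=(X^i-\oX)/r$. Since $y\in D(A)$, the mild equation and \eqref{mom} give
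\begin{equation}\label{Yi}
\E\sup_{T_i}|Y^i-y|^k\le\cC_kr^{k/2}.
\end{equation}
On $T_i$, put $M_i(\tau)=R_r(\tau,Y^i(\tau))$ and $\vartheta_i=\cC(1+|\oX|+|q|)|Y^i|^2$. The DPP gives an inequality along $X^i$ and an equality along $\oX$. Together with \eqref{comp}, they show that
$$\widetilde M_i=M_i+\int_{t_i}^{\cdot}\vartheta_i\,d\tau$$
is a submartingale. By \eqref{super}, $M_i\le\cC(1+|\oX|)|Y^i|^2$. By \eqref{equi}, $|M_i|\le\cC\Lambda(1+|Y^i|)^3$. Since $\Lambda$ is square integrable, Young's inequality gives
\begin{equation}\label{M32}
\sum_i\E\int_{T_i}|M_i|^{3/2}d\tau\le\cC .
\end{equation}

{\bf Step 2.} Let $\ell=r^{-1/4}$, $\Theta=(M_i+\ell)^+$ and $\Theta^*=\sup_{T_i}\Theta$. The upper bound for $M_i$ gives $\E(\Theta^*)^k\le\cC_k\ell^k$. For $\tau<\tau'$ we have $\Theta(\tau)\le\E_\tau[\Theta(\tau')+\int_\tau^{\tau'}\vartheta_i]$. Consider points $\tau_0<\dots<\tau_m$ of $T_i$, and write $\Theta_k=\Theta(\tau_k)$. Then
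\begin{align*}
\sum_k\E(\Theta_{k+1}-\Theta_k)^2&=\E\Theta_m^2-\E\Theta_0^2-2\sum_k\E\big[\Theta_k(\Theta_{k+1}-\Theta_k)\big]\\
&\le\E(\Theta^*)^2+2\E\Big[\Theta^*\int_{T_i}\vartheta_i\,d\tau\Big]\le\cC\ell^2 .
\end{align*}
Let $T_i'=[t_i,t_i+r)\cap[0,T-r^2]$. Apply the last bound to grids of step $r^2$, and integrate over the starting point of the grid. We get
$$\E\int_{T_i'}|\Theta(t+r^2)-\Theta(t)|^2dt\le\cC\ell^2r^2 .$$
The sum of these bounds over $i$ is at most $\cC r^{1/2}$. Also $|\Theta-\ell-M_i|\le\ell^{-1/2}|M_i|^{3/2}$. Using \eqref{M32}, we conclude that
\begin{equation}\label{Minc}
\sum_i\E\int_{T_i'}|M_i(t+r^2)-M_i(t)|\,dt\le\cC(r^{1/4}+r^{1/8}).
\end{equation}

{\bf Step 3.} Let $t\in T_i'$ and $\delta\le r^2$. Since $\widetilde M_i$ is a submartingale,
$$\E_t|\widetilde M_i(t+\delta)-\widetilde M_i(t)|\le2\E_t\big(\widetilde M_i(t+\delta)-\widetilde M_i(t)\big)^+\le2\E_t\big(\widetilde M_i(t+r^2)-\widetilde M_i(t)\big)^+ .$$
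We replace $Y^i$ by $y$ with the help of \eqref{equi}. The first assertion then holds with
\begin{align*}
\mathcal E_r(t)={}&2\E_t|M_i(t+r^2)-M_i(t)|+3\E_t\int_t^{t+r^2}\vartheta_i\,d\tau\\
&+\cC\Lambda(t)\Big\|\sup_{T_i}(1+|y|+|Y^i|)^2|Y^i-y|\Big\|_t .
\end{align*}
By \eqref{Minc} and \eqref{Yi}, the integrals of the three terms over $[0,T-r^2]\times\Omega$ are at most $\cC r^{1/8}$, $\cC r^2$ and $\cC r^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
{\bf Step 1.} We choose $\mathcal T$. Let $y_1=0,y_2,\dots$ be elements of $D(A)$ that are dense in $H$, and let $\mathcal E_r^j$ correspond to $y_j$. The bounds of Lemma \ref{lem-freeze} are summable over $r=2^{-n}$. So for a.e.\ $t$, almost surely,
\begin{equation}\label{T1}
\Lambda(t)<\infty,\qquad\lim_{r\to0}\mathcal E_r^j(t)=0\quad\text{for all }j .
\end{equation}
Put $g=(p,\bar a,\bar b,\bar f)$. For a.e.\ $t$, almost surely,
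\begin{equation}\label{T2}
\frac1\delta\,\E_t\int_t^{t+\delta}\big(|q(\tau)-q(t)|^{3/2}+|g(\tau)-g(t)|^8\big)d\tau\to0 .
\end{equation}
Without $\E_t$, this is Lebesgue's differentiation theorem. The maximal functions of $|q|^{3/2}$ and $|g|^8$ lie in $L^{4/3}([0,T]\times\Omega)$, so conditional dominated convergence applies for a.e.\ $t$. Let $\mathcal T$ be the set of $t<T$ where \eqref{T1} and \eqref{T2} hold.

{\bf Step 2.} Fix $t\in\mathcal T$. By localization on events of $\cF_t$, we may assume that $\sup(|\alpha|+|\beta|)\in L^8(\Omega)$. By continuity, it suffices to consider rational $\delta$. Let $s=t+\delta$, and let $r$ be dyadic with $r^2/4<\delta\le r^2$. Put $\zeta=X-\oX$ and $B=\beta(t)-\bar b(t)$. By definition,
\begin{equation}\label{split}
V(s,X(s))=V(s,\oX(s))-\la p(s),\zeta(s)\ra+r^2R_r(s,\zeta(s)/r).
\end{equation}
Optimality and \eqref{T2} give $\E_tV(s,\oX(s))=V(t,\oX(t))-\delta\bar f(t)+o(\delta)$. We have $\E_t\int_t^s|\zeta|^2d\tau=O(\delta^2)$, so $\E_t\int_t^s|\sH_x||\zeta|d\tau=o(\delta)$. Hence \eqref{dual}, \eqref{T2} and H\"older's inequality give
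$$\E_t\la p(s),\zeta(s)\ra=\delta\big(\la p(t),\alpha(t)-\bar a(t)\ra+\la q(t),B\ra\big)+o(\delta).$$

{\bf Step 3.} Put $\eta=r^{-1}\int_t^sB\,dW$. Then
$$\zeta(s)-r\eta=\int_t^sS(s-\tau)(\alpha-\bar a)d\tau+\int_t^s\big[S(s-\tau)(\beta-\bar b)-B\big]dW .$$
By \eqref{T2}, the strong continuity of $S$ and the Burkholder--Davis--Gundy inequality, $\E_t|\zeta(s)/r-\eta|^8\to0$. By \eqref{equi},
$$\E_t|R_r(s,\zeta(s)/r)-R_r(s,\eta)|\to0 .$$
Let $\eta_m$ be the first nearest point to $\eta$ in $\{y_1,\dots,y_m\}$, so that $|\eta_m|\le2|\eta|$. Given $\cF_t$, the vector $\eta$ has the law of $(\sqrt\delta/r)y$ under $\gamma_B$. Replace $\eta$ by $\eta_m$ at both times $s$ and $t$. From \eqref{equi} and Lemma \ref{lem-freeze},
\begin{align*}
\E_t|R_r(s,\eta)-R_r(t,\eta)|\le{}&\sum_{j\le m}\mathcal E_r^j(t)\\
&+\cC\Lambda(t)\Big(\int_H(1+|y|)^4\sup_{0\le\theta\le1}\min_{j\le m}|\theta y-y_j|^2\,\gamma_B(dy)\Big)^{1/2}.
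\end{align*}
Let $\delta\to0$ and then $m\to\infty$. By \eqref{T1} and dominated convergence, the left side tends to $0$. Finally, $R_r(t,\cdot)$ is $\cF_t$-measurable and $\gamma_B$ is centered. Therefore
$$r^2\E_tR_r(t,\eta)=\int_HV(t,\oX(t)+\sqrt\delta\,y)\gamma_B(dy)-V(t,\oX(t)).$$
Taking $\E_t$ in \eqref{split} now gives \eqref{exp}.
\end{proof}

To state the consequences, let $\Delta_B^+(t)$ and $\Delta_B^-(t)$ be the upper and lower limits, as $\delta\downarrow0$, of
$$\frac2\delta\int_H\big[V(t,\oX(t)+\sqrt\delta\,y)-V(t,\oX(t))\big]\gamma_B(dy).$$
They depend only on $V(t,\cdot)$, and they equal $\la V_{xx}B,B\ra$ when $V$ is smooth. By \eqref{lip},
\begin{equation}\label{Delta}
|\Delta_B^\pm(t)|\le\cC\Lambda(t)|B|^2,\qquad|\Delta_B^\pm(t)-\Delta_{B'}^\pm(t)|\le\cC\Lambda(t)(|B|+|B'|)|B-B'| .
\end{equation}
Let $\alpha,\beta$ be $\cF_t$-measurable and constant in time, and let $X$ be as in Theorem \ref{thm3}. Denote by $\mathcal G^\pm(t;\alpha,\beta)$ the upper and lower limits of
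$$\delta^{-1}\big[\E_tV(t+\delta,X(t+\delta))-V(t,\oX(t))\big].$$
Following \cite{LG}, $D_{t+}^{1,+}V(t,\oX(t))$ is the set of $\theta\in\R$ such that
$$\E_tV(t+\delta,\oX(t))\le V(t,\oX(t))+\theta\delta+o(\delta).$$
The reverse inequality defines $D_{t+}^{1,-}V(t,\oX(t))$.

\begin{corollary}\label{cor}
Let {\bf (S1)}--{\bf (S4)} hold and let $t\in\mathcal T$.

{\rm (i)} For all $\cF_t$-measurable $\alpha,\beta$, almost surely,
$$\mathcal G^\pm(t;\alpha,\beta)=-\bar f(t)-\la p(t),\alpha-\bar a(t)\ra-\la q(t),\beta-\bar b(t)\ra+\tfrac12\Delta^\pm_{\beta-\bar b(t)}(t).$$
The right side is a continuous version of $\mathcal G^\pm(t;\cdot,\cdot)$. It is Fr\'echet differentiable at $(\bar a(t),\bar b(t))$, with derivative $(-p(t),-q(t))$.

{\rm (ii)} For this version, almost surely,
$$\min_{u\in U}\big\{f(t,\oX(t),u)+\mathcal G^\pm\big(t;a(t,\oX(t),u),b(t,\oX(t),u)\big)\big\}=0,$$
and the minimum is attained at $\bar u(t)$.

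{\rm (iii)} Almost surely on $\{\oX(t)\in D(A)\}$,
\begin{align*}
D_{t+}^{1,+}V(t,\oX(t))&=\Big[\la A\oX(t),p(t)\ra+\overline{\sH}(t)+\tfrac12\Delta^+_{\bar b(t)}(t),\ \infty\Big),\\
D_{t+}^{1,-}V(t,\oX(t))&=\Big(-\infty,\ \la A\oX(t),p(t)\ra+\overline{\sH}(t)+\tfrac12\Delta^-_{\bar b(t)}(t)\Big],
\end{align*}
and both endpoints are finite. With no condition on $\oX(t)$, the upper and lower right derivatives at $0$ of $\delta\mapsto\E_tV(t+\delta,S(\delta)\oX(t))$ are $\overline{\sH}(t)+\frac12\Delta^\pm_{\bar b(t)}(t)$ a.s.
\end{corollary}

\begin{proof}
Part (i) follows from \eqref{exp} and \eqref{Delta}. For (ii), apply \eqref{exp} to the solution of \eqref{sys} from $\oX(t)$ with a constant control $u$. By \eqref{dpp}, the expression in braces is nonnegative a.s. This holds simultaneously on a countable dense subset of $U$, and hence on $U$ by \eqref{Delta}. By (i), the expression vanishes at $\bar u(t)$. For (iii), take $\beta=0$ and $\alpha=-A\oX(t)$ on $\{\oX(t)\in D(A)\}$, so that $X\equiv\oX(t)$ on this event. For the last assertion, take $\alpha=0$ and $\beta=0$.
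\end{proof}

\begin{remark}
Under the smoothness assumptions of \cite[Theorem 3.2]{LG}, the It\^o--Kunita formula gives
$$\mathcal G^\pm=-\Gamma+\la A^*V_x,\oX\ra+\la V_x,\alpha\ra+\la\Phi_x,\beta\ra+\tfrac12\la V_{xx}\beta,\beta\ra .$$
Then (i) reduces to \eqref{old2}, and (ii) is the stochastic HJB equation along $\oX$. If only the data are twice differentiable, as in \cite[Theorem 3.3]{LG}, then \eqref{old1}, \eqref{super} and Fatou's lemma give $\Delta_B^+(t)\le-\la P(t)B,B\ra$. So, under {\bf (S4)}, part (ii) implies the maximum condition of the PMP. Likewise, part (iii) implies the inclusion of \cite[Theorem 3.4]{LG} when $\oX(t)\in D(A)$.
\end{remark}

\begin{remark}
Theorem 3.4 of \cite{LG} is also stated under the alternative condition $p(t)\in D(A^*)$. That condition alone is not sufficient. Let $S$ be the translation group on $L^2(\R)$, $W$ scalar, $a=0$, $f=0$, $b=u$, and $U$ the unit ball. Let $X_0={\bf 1}_{[0,1]}$ and $h(x)=|x-S(T)X_0|^2$. Then $\bar u=0$, $p=0$, $q=0$, and the proposed element of the superdifferential is $0$. However, $V(t+\delta,\oX(t))-V(t,\oX(t))=|S(\delta)X_0-X_0|^2=2\delta$ for small $\delta$.
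\end{remark}

\section{Illustrative examples}\label{sec4}

\begin{example}
Let $G$ be a bounded smooth domain, $H=L^2(G)$, $A$ the Dirichlet Laplacian and $W$ scalar. Consider
$$dy=\big(\Delta y+a(t,y,u)\big)dt+\big(b_0(t,y)+u\big)dW,$$
with random data satisfying {\bf (S1)}--{\bf (S3)}. If $U$ contains a sphere of $L^2(G)$, then {\bf (S4)} holds and all our results apply.

For the corresponding wave equation on $H_0^1(G)\times L^2(G)$, we have $\cN=\{0\}\times L^2(G)$. Theorem \ref{thm1} then gives differentiability of $V$ in the velocity.

Finally, let $U=\{0,1\}$ and $b=b_0(t,x)+uB$, where $B\in\HS$ has dense range. Then $\cN=H$. By Theorem \ref{thm1}, $V(t,\cdot)$ is G\^ateaux differentiable everywhere, although {\bf (S4)} fails if $\dim H=\infty$.
\end{example}

In the remaining examples $A=0$ and $W$ is scalar.

\begin{example}[Uncontrolled noise does not suffice]\label{ex-kink}
Let $H=\R$, $T=2$, $X_0=0$, $U=[-1,1]$, and
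$$a=(t-1)^+u,\qquad b=1,\qquad f=0,\qquad h(x)=\cos(x-W(2)).$$
The control $\bar u=1$ is optimal. For $t\le1$ we have $\oX(t)=W(t)$, and $V(t,x)=\cos(|x-W(t)|+\frac12)$ near $\oX(t)$. So $V$ has a kink at $\oX(t)$ for all $t\le1$. Thus $\cN(t,x)$ cannot be replaced by the range of $b$ in Theorem \ref{thm1}, and {\bf (S4)} cannot be replaced by nondegeneracy of $b$.
\end{example}

The next two examples use the following inequality, which follows from It\^o's formula by mollification. Let $F$ be continuous on $[0,1]\times\R$, and $C^1$ with bounded derivatives on $[0,1)\times\R$. Suppose that $F(t,y)+\chi(t)y^2/2$ is convex in $y$, with $\chi$ continuous. If $dy=\mu\,d\tau+\sigma\,dW$ with bounded coefficients, then
\begin{equation}\label{ito}
\E_tF(1,y(1))\ge F(t,y(t))+\E_t\int_t^1\big(F_t+\mu F_y-\tfrac12\chi\sigma^2\big)d\tau .
\end{equation}

\begin{example}[No second derivative under {\bf (S4)}]\label{ex-C2}
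Let $H=\R$, $T=1$, $X_0=0$, $u=(\alpha,v)\in[0,1]^2$, and
$$a=\alpha,\qquad b=1+v,\qquad f=\tfrac12\alpha^2+v,\qquad h(x)=\tfrac12\cos(x-W(1)).$$
Then {\bf (S1)}--{\bf (S4)} hold, and $y=X-W$ satisfies $dy=\alpha\,dt+v\,dW$. The value of the deterministic problem with $v=0$ is
$$F(t,y)=\min_{0\le\alpha\le1}\big\{\tfrac12(1-t)\alpha^2+\tfrac12\cos(y+(1-t)\alpha)\big\}.$$
For $t<1$ the minimizer is unique, so $F$ is $C^1$. The deterministic DPP gives $F_t+\alpha F_y+\frac12\alpha^2\ge0$ for all $\alpha\in[0,1]$. After adding $y^2/2$, the expression in braces is convex in $(y,\alpha)$. Hence \eqref{ito} applies with $\chi=1$. Since $v\ge v^2/2$, it shows that $V(t,x)=F(t,x-W(t))$.

The control $\bar u=0$ is optimal, with $\oX=W$, $p=q=0$ and $P=\frac12$. Near $y=0$,
$$F(t,y)=\frac12-\frac{(y^-)^2}4-\frac{(y^+)^2}{2(1+t)}+o(y^2).$$
So $V(t,\cdot)$ is not twice differentiable at $\oX(t)$ for any $t<1$. Corollary \ref{cor} gives
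$$D_{t+}^{1,+}V(t,\oX(t))=\Big[-\frac18-\frac1{4(1+t)},\infty\Big)\qquad\text{for a.e. }t .$$
This set is strictly larger than the half-line $[-\frac14,\infty)$ obtained from \cite[Theorem 3.4]{LG}.
\end{example}

\begin{example}[The modulus is optimal]\label{ex-sharp}
Let $N\ge4$ and $r=2N^{-1/2}e^{-N/2}$. We construct a problem satisfying {\bf (S1)}--{\bf (S4)}, with constants independent of $N$, and points $x,x'$ in the unit ball such that
\begin{equation}\label{sharp}
|x-x'|=r,\qquad|V_x(0,x)-V_x(0,x')|\ge\frac1{4|\log r|}.
\end{equation}
Hence no modulus $o(1/|\log r|)$ that depends only on these constants can replace the one in \eqref{logmod}.

{\bf Step 1.} Let $T=1$ and $H=\R\times L^2(\R)\times L^2(\R)$. For a large integer $n$, define the unit vectors
$$e_0=(1,0,0),\qquad e_1(t)=(0,\sqrt n\,{\bf 1}_{[t,t+1/n]},0),\qquad e_2(t)=(0,0,\sqrt n\,{\bf 1}_{[t,t+1/n]}).$$
Put $k(t)=N^{-3/2}(t+e^{-N})^{-1/2}$ and $c(t)=2N^{-3/2}(t+e^{-N})^{1/2}$. Then
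$$c'=k,\qquad ck=2N^{-3},\qquad\int_0^1k^2dt\le2N^{-2},\qquad r=Nc(0).$$
Consider the martingales
$$M_1(t)=N^{-1}e_0+\int_0^tke_1\,dW,\qquad M_2(t)=N\int_0^tke_2\,dW .$$
Let $\widehat M_1,\widehat M_2$ be their projections onto the closed centered balls of radii $2/N$ and $2$. Put
$$F(t,y)=\min_{|\alpha|\le1}\big\{\alpha y+\tfrac12c(t)\alpha^2\big\}.$$
Then $|F_y|\le1$, $F_t=\frac12kF_y^2$ and $-1/c\le F_{yy}\le0$. Take $a=0$, $f=0$, controls $u=(\alpha,v)\in\R\times H$ with $|\alpha|,|v|\le1$, and
$$b(t,u)=\alpha e_1(t)+v+\Big(\frac{\alpha^2}{2N}+3|v|\Big)e_2(t),\qquad h(x)=F\big(1,\la\widehat M_1(1),x\ra\big)+\la\widehat M_2(1),x\ra .$$
We have $|b|\le6$ and $|h_x|\le3$, and $h_x$ has Lipschitz constant at most $4N^{-2}/c(1)\le1$. So {\bf (S1)}--{\bf (S3)} hold uniformly in $N$ and $n$. Comparing $v$ with $-v$ gives {\bf (S4)} with $\rho=2$.

{\bf Step 2.} Fix $N$ and the initial state $x$, and let $n\to\infty$. For $i=1,2$ and $z\in H$, we have $\int_0^1\la e_i(t),z\ra^2dt\le|z|^2/n$. Hence every square integrable $H$-valued martingale $M$ satisfies
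\begin{equation}\label{fresh}
\E\int_0^1\la e_i(t),M(t)\ra^2dt\le\frac1n\E|M(1)|^2 .
\end{equation}
By It\^o's formula and \eqref{fresh}, $|M_1(t)|^2\le3N^{-2}$ and $|M_2(t)|^2\le2$, up to errors that tend to $0$ in $L^2$ uniformly in $t$. So $\sup_t\E|\widehat M_i(t)-M_i(t)|^2\to0$.

The state $X$ is a martingale with $\E|X(1)|^2\le|x|^2+36$. Apply It\^o's formula to $\la M_i,X\ra$, and use \eqref{fresh} for $X$ and $M_1$. Uniformly over all controls, we obtain
$$\cJ(0,x;u)=\E F(1,y(1))+\E\int_0^1k\Big(\frac{\alpha^2}2+3N|v|+N\la e_2,v\ra\Big)dt+o(1),$$
where
$$dy=k(\alpha+\la e_1,v\ra)dt+\la\widehat M_1,v\ra dW,\qquad y(0)=\la x,e_0\ra/N .$$

{\bf Step 3.} Use \eqref{ito} with $\chi=1/c$. Since $\la\widehat M_1,v\ra^2/(2c)\le Nk|v|$,
$$\cJ(0,0;u)\ge F(0,0)+\E\int_0^1k\Big(\frac12(F_y+\alpha)^2+(N-1)|v|\Big)dt+o(1)\ge o(1).$$
On the other hand, the constant controls $(\pm1,0)$ give
$$V(0,\pm re_0)\le F(1,\pm c(1))+\tfrac12(c(1)-c(0))+o(1)=-\frac r{2N}+o(1).$$
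Therefore, for large $n$,
$$\int_0^r\big\la V_x(0,\theta e_0)-V_x(0,(\theta-r)e_0),e_0\big\ra d\theta=V(0,re_0)+V(0,-re_0)-2V(0,0)\le-\frac r{2N}.$$
So the integrand is at most $-1/(2N)$ for some $\theta$. Since $|\log r|\ge N/2$, this proves \eqref{sharp}. The construction uses $\dim H=\infty$, and we do not claim optimality in a fixed finite dimension.
\end{example}

\section{Appendix}

The next lemma is an instance of mixing convergence in the sense of R\'enyi \cite{Renyi}. We include its proof because $\pi$ is not adapted. Let $\psi_L$ be the probability that a standard normal variable exceeds $L$.

\begin{lemma}\label{lem-mix}
Let $g_n:[t,s]\to[-1,1]$ be deterministic, with $g_n\to0$ and $g_n^2\to\varrho^2$ weakly in $L^2(t,s)$, where $\varrho\ge0$ is a constant. Let $\beta$ be a square integrable progressively measurable $\HS$-valued process. Let $\pi\in L^2(\Omega;H)$ and $\eta\in L^1(\Omega)$ be $\cF_T$-measurable, and put $\sigma=(\int_t^s|\beta^*\pi|^2d\tau)^{1/2}$. Then, for all $D\in\cF_T$ and $L>0$,
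$$\liminf_{n\to\infty}\E\Big[{\bf 1}_D\Big(\Big\la\pi,\int_t^sg_n\beta\,dW\Big\ra+\eta\Big)^+\Big]\ge\psi_L\,\E\big[{\bf 1}_D(L\varrho\sigma+\eta)\big].$$
\end{lemma}

\begin{proof}
Both expectations are Lipschitz in $\beta\in L^2([t,s]\times\Omega;\HS)$, uniformly in $n$. Let $\{e_k\}$ be an orthonormal basis of $\widetilde H$, with coordinate Brownian motions $W_k$. We may assume that $\beta=\sum_i\beta_i{\bf 1}_{I_i}$ is an adapted step process and that $\beta_ie_k=0$ for $k>m$. Then
$$\Big\la\pi,\int_t^sg_n\beta\,dW\Big\ra=\sum_{i}\sum_{k\le m}\la\pi,\beta_ie_k\ra G_{ik}^n,\qquad G_{ik}^n=\int_{I_i}g_n\,dW_k .$$

Let $\Xi$ be a finite vector of Wiener integrals with deterministic integrands. The vector $(\Xi,G^n)$ is Gaussian, and its cross covariances tend to $0$. So it converges in law to $(\Xi,G)$, where $G$ is independent of $\Xi$ and has independent centered Gaussian entries of variances $\varrho^2|I_i|$. Bounded continuous functions of such vectors $\Xi$ are dense in $L^1(\Omega,\cF_T)$. Hence $\E[F\phi(G^n)]\to\E F\,\E\phi(G)$ for all $F\in L^1(\Omega,\cF_T)$ and all bounded continuous $\phi$.

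By characteristic functions, $(\Theta,G^n)\to(\Theta,G)$ in law for every $\cF_T$-measurable finite vector $\Theta$, with $G$ independent of $\Theta$. Take $\Theta=({\bf 1}_D,\eta,(\la\pi,\beta_ie_k\ra)_{i,k})$. By Fatou's lemma, the lower limit in the statement is at least $\E[{\bf 1}_D(\varrho\sigma\nu+\eta)^+]$, where $\nu$ is standard normal and independent of $\Theta$. It remains to note that
$$(\varrho\sigma\nu+\eta)^+\ge(L\varrho\sigma+\eta){\bf 1}_{\{\nu>L\}}.$$
\end{proof}

\end{document}
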